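# A Nearly Spherical Convex Quintic with no small Outer or Inner Approximation

Claude

*Autonomous unpublished manuscript*

Separable extended formulations give every convex quadratic small polyhedral approximations. We show that this property does not survive a small perturbation of the sum of squares. For all large $n$, there is a sparse polynomial of degree five on $[-1,1]^n$, with Hessian within $\ln^{-3}n$ of the identity, for which every linear, second-order cone or semidefinite formulation with error at most $n\ln^{-5}n$ has size at least $\exp(n^{3/8})$. If arbitrary separable convex constraints and their perspectives are also allowed, the size is still at least $\exp(n^{3/8}/3)$. At this conditioning and accuracy, five is the smallest degree for which the semidefinite bound can hold. Finally, we extend the bounds to exact mixed-integer formulations that use only the original integer variables, when these have a suitable polylogarithmic range.

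Key words: Mixed-Integer Nonlinear Programming, Outer Approximation, Extended Formulations.

## 1 Introduction

The outer approximation method of Duran and Grossmann (1986) solves a convex Mixed-Integer NonLinear Program (MINLP) through polyhedral relaxations. Its efficiency depends on the space in which they are built. Hijazi, Bonami and Ouorou (2014) exhibited a ball that needs $2^n$ cuts in its own variables, and only $2n$ once each square has an auxiliary variable (see also Tawarmalani and Sahinidis, 2005). They noted that a spectral decomposition makes every convex quadratic separable, and suggested trying similar schemes on much broader classes. Lubin et al. (2018) automated such reformulations for conic models.

In this paper, we ask whether the remedy is robust. Does a convex constraint

$$f(\mathbf x)\le t,\qquad \mathbf x\in X:=[-1,1]^n,$$

have a small extended formulation when $f$ is a sparse polynomial of low degree that is almost a sum of squares? We prove that it need not. For large $n$, a random perturbation of $\frac12\|\mathbf x\|^2$ of degree five has condition number $1+o(1)$ on $X$, but cannot be approximated within $n\ln^{-5}n$ by any linear or semidefinite formulation of size below $\exp(n^{3/8})$. Convex constraints in few variables do not help, whatever their nature (Theorem 2.1). The result concerns formulations that are accurate on all of $X$ and introduce no new integer variables.

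Earlier work on convex polynomials is mostly positive. Ben-Tal and Nemirovski (2001) give compact polyhedral approximations for convex quadratics. Helton and Nie (2010) and Scheiderer (2025) prove that compact convex semialgebraic sets with smooth, positively curved boundary have exact semidefinite, and even second-order cone, representations of some finite size.

The known lower bounds are for sets of a different kind. Braun et al. (2015) and Fawzi (2021) treat polyhedral approximations of spectrahedra. Lee et al. (2015) treat semidefinite relaxations of combinatorial problems. Two recent preprints obtain exponential bounds in the latter setting (Kothari and Lin, 2026; arXiv:2612.35578). Closest in spirit is the work of Hrubeš (2020), which relates the complexity of small perturbations of easy monotone problems to circuit lower bounds. To our knowledge, no superpolynomial bound was known for a well-conditioned convex polynomial of fixed degree.

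Our proof follows the plan of Lee et al. (2015): approximate the factors of a slack matrix by squares of low degree, then apply a functional that is nonnegative on such squares. Our approximation lemma (Lemma 3.3) may overlap with tools of the two preprints, which we know only in part, and we claim no priority for it. The main new object is the functional of Section 3.3, which works with the tangents of a single convex function.

In the next section, we define the formulations and state the theorem. Section 3 develops three ingredients, and Section 4 combines them and discusses the degree. Section 5 treats integer variables.

Throughout, $Q=\{-1,1\}^n$, $\chi_U(\mathbf x)=\prod_{j\in U}x_j$, and $\mathbf a\circ\mathbf z$ is the coordinatewise product. The norm $\|\cdot\|$ is the Euclidean or operator norm. For functions on $Q$, the mean $\mathbb E$ and the norms $\|\cdot\|_p$ refer to the uniform measure, and the degree is that of the multilinear expansion.

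## 2 Extended Formulations

Let $\mathbf w=(\mathbf x,t,\mathbf y)$, with any number of continuous auxiliary variables $\mathbf y$. We consider systems

$$E\mathbf w=\mathbf e,\qquad M(\mathbf w)\succeq0,\qquad L_i(\mathbf w)\in C_i,\quad i=1,\dots,q. \tag{EF}$$

Here $M$ is an affine map to symmetric matrices of *order* $R$, each $L_i$ is an affine map to $\mathbb R^s$, and each $C_i$ is an arbitrary convex set. We call $s\ge1$ the *width*. Linear inequalities and second-order cone constraints are diagonal blocks of $M$. The epigraph of a univariate convex function has width 2, and its perspective has width 3.

We say that (EF) formulates $f$ *with error* $\varepsilon$ if, for each $\mathbf x\in X$, some solution $(\mathbf x,t,\mathbf y)$ has $t\le f(\mathbf x)+\varepsilon$ and every such solution has $t\ge f(\mathbf x)-\varepsilon$. This covers both outer and inner approximations.

**Example 1 The sum of squares.** Up to an affine change of variables, the ball of Hijazi et al. is a level set of $\frac12\|\mathbf x\|^2$. Write $\sum_jy_j\le t$ and bound each $y_j$ below by $J$ equally spaced tangents of $x_j^2/2$. This gives error $n/(2J^2)$. Thus $O(n\ln^3n)$ linear inequalities achieve error $n\ln^{-5}n$.

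**Theorem 2.1.** *For every sufficiently large $n$, there is a polynomial $f(\mathbf x)=\frac12\|\mathbf x\|^2-\gamma g(\mathbf x)$, where $\gamma>0$ and $g$ is a signed sum of $O(n\ln^{50}n)$ multilinear monomials of degree five, such that:*

1. *$\|\nabla^2f(\mathbf x)-I\|\le\ln^{-3}n$ for all $\mathbf x\in X$;*
2. *every formulation* (EF) *of $f$ with error at most $n\ln^{-5}n$ and width $s\le n^{3/8}$ satisfies*

$$R\ge\exp(n^{3/8})\qquad\text{or}\qquad q\ge\exp(n^{3/8}/s).$$

We first turn a formulation into a factorization, as in Yannakakis (1991) and Gouveia et al. (2013), normalized as in Briët et al. (2015). Let $f^*(\mathbf b)=\max_{\mathbf x\in X}(\mathbf b^T\mathbf x-f(\mathbf x))$.

**Lemma 2.2.** *Suppose that $f$ is continuous, $0\le f\le n$ on $X$, and* (EF) *has error $\varepsilon\le n/2$. There are numbers $t_{\mathbf a}\le f(\mathbf a)+\varepsilon$ such that, for $\mathbf a,\mathbf b\in Q$,*

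$$K(\mathbf a,\mathbf b):=t_{\mathbf a}-\mathbf a^T\mathbf b+f^*(\mathbf b)+\varepsilon=\langle A(\mathbf a),B(\mathbf b)\rangle+\sum_{i=1}^qK_i(\mathbf a,\mathbf b). \tag{1}$$

*The matrices $A(\mathbf a),B(\mathbf b)$ are positive semidefinite of order $R'\le R+2n+1$, with $\operatorname{tr}A(\mathbf a)\le R'$ and $\operatorname{tr}B(\mathbf b)\le4n$. Each $K_i$ has rank at most $s+1$ and entries in $[0,4n]$.*

*Proof.* For each $\mathbf a\in Q$, choose a solution $\mathbf w_{\mathbf a}$ with $\mathbf x=\mathbf a$ and $t=t_{\mathbf a}\le f(\mathbf a)+\varepsilon$. Append to $M$, as diagonal entries, the $2n$ inequalities of $X$ and the constant 1. Replace each $C_i$ by the convex hull of the points $L_i(\mathbf w_{\mathbf a})$. Add the equations that make $M(\mathbf w)$ vanish on the common kernel of the $M(\mathbf w_{\mathbf a})$, and restrict $M$ to the orthogonal complement of this kernel. The feasible set can only shrink, and it still contains every $\mathbf w_{\mathbf a}$. Their average makes $M$ positive definite, and all other constraints are now polyhedral, so conic duality holds with dual attainment.

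The function $t-\mathbf b^T\mathbf x+f^*(\mathbf b)+\varepsilon$ is nonnegative on the feasible set. Modulo the equations, it therefore equals $\langle M(\mathbf w),B(\mathbf b)\rangle+\sum_i\ell_{i,\mathbf b}(L_i(\mathbf w))$, with $B(\mathbf b)\succeq0$ and $\ell_{i,\mathbf b}$ affine and nonnegative on $C_i$. Evaluating at $\mathbf w_{\mathbf a}$ gives (1). All terms are nonnegative, and $K\le3n+2\varepsilon\le4n$.

Finally, let $\bar A$ maximize the determinant over the convex hull of the $A(\mathbf a)$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$. First-order optimality gives $\operatorname{tr}A(\mathbf a)\le R'$. The identity is now a convex combination of the $A(\mathbf a)$, so $\operatorname{tr}B(\mathbf b)\le4n$. $\square$

We will build a linear functional that is negative on $K$ and almost nonnegative on each term on the right of (1).

## 3 The construction

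From now on $n$ is large. Let $\eta=2^{-\ell}$, with $\ell$ an integer, satisfy $\ln^{-5}n\le\eta<2\ln^{-5}n$. Set

$$\rho=1-2\eta,\qquad \beta=\eta^5/2,\qquad d=2^{-10}\eta^{-10},\qquad N=dn,\qquad \gamma=2^{14}\eta^6,$$

$$m=\lceil n^{0.39}\rceil,\qquad \lambda=(\eta/m)^{3/2},\qquad D=\lceil\lambda^{-1}\ln(4^m/\lambda)\rceil,\qquad k=4D,\qquad r=\lfloor n/d^5\rfloor .$$

We have $k=n^{0.975+o(1)}$ and $r=n^{1-o(1)}$. We will use the relations

$$\beta^2d=2^{-12},\qquad \gamma\beta N=8\eta n,\qquad \gamma\sqrt d=2^9\eta,\qquad k\ln n=o(r). \tag{2}$$

### 3.1 Random Perturbation

The first ingredient is the polynomial. Choose five-element sets $S_1,\dots,S_N\subset\{1,\dots,n\}$ and signs $\sigma_1,\dots,\sigma_N$ uniformly and independently. Let

$$g=\sum_{e=1}^N\sigma_e\chi_{S_e},\qquad f=\tfrac12\|\mathbf x\|^2-\gamma g.$$

For $H\subset\{1,\dots,N\}$, a variable is *private* if it lies in exactly one of the sets $S_e$, $e\in H$. Let $\partial H$ be the set of variables that lie in an odd number of them.

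**Lemma 3.1.** *With probability $1-o(1)$:*

(a) *every $H$ with $1\le|H|\le2r$ has more than $5|H|/2$ private variables;*

(b) *$\Xi:=\sum_{H:\,|H|>r,\ |\partial H|\le k}\beta^{2|H|}\le2^{-r}$;*

(c) *each variable lies in at most $30d$ sets, and $\|\nabla^2f-I\|\le\ln^{-3}n$ on $X$.*

*Proof.* Fix $H$ of size $h$ and draw its $5h$ variables one at a time. Each draw repeats an earlier variable with conditional probability at most $6h/n$. If there are $p$ private variables, there are at least $(5h-p)/2$ repeats.

A set violating (a) has at least $5h/4$ repeats. The probability that one exists is at most

$$\sum_{h=1}^{2r}\Big(\frac{eN}{h}\Big)^h2^{5h}\Big(\frac{6h}{n}\Big)^{5h/4}\le\sum_{h\ge1}\big(O(d^{-1/4})\big)^h=o(1).$$

A set counted in (b) has $p\le k\le h$, and hence at least $h$ repeats. The expectation of $\Xi$ is thus at most

$$\sum_{h>r}\Big(\frac{eN}h\Big)^h\beta^{2h}\,2^{5h}\Big(\frac{6h}n\Big)^h=\sum_{h>r}(192e\beta^2d)^h\le4^{-r}.$$

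Markov's inequality gives (b).

For (c), we use a discrepancy argument in the style of Bilu and Linial (2006). For sets of variables $V,V'$ of sizes $1\le v\le v'$, let $n(V,V')$ count the $S_e$ that contain distinct variables $i\in V$ and $j\in V'$. Its mean is at most $21dvv'/n$. A binomial variable reaches $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. There are at most $n^{2v'}$ pairs $(V,V')$ for each $v'$. So with probability $1-o(1)$, each variable lies in at most $30d$ sets and, for all pairs,

$$n(V,V')\le\max\{126\,dvv'/n,\ 6v'\ln n\},\qquad n(V,V')\le30dv.$$

Let $\mathbf x\in Q$, and let $\mathbf u,\mathbf u'\in\{0,\pm1\}^n$ have supports $V,V'$. Then $\mathbf u^T\nabla^2g(\mathbf x)\mathbf u'$ is a sum of at most $n(V,V')$ terms with independent signs, each of absolute value at most 20. By Hoeffding's inequality and a union bound over at most $18^n$ triples, with probability $1-o(1)$ we always have

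$$|\mathbf u^T\nabla^2g(\mathbf x)\mathbf u'|\le\min\big\{60\sqrt{n\cdot n(V,V')},\ 20\,n(V,V')\big\}.$$

If $n(V,V')\le126dvv'/n$, use the first bound. Otherwise use the second, with $n(V,V')^2\le180\,dvv'\ln n$. In both cases we get $O(\sqrt{d\ln n})\|\mathbf u\|\|\mathbf u'\|$. By multilinearity, this holds for all $\mathbf x\in X$.

Now take a unit vector whose absolute entries are $\alpha_1\ge\dots\ge\alpha_n\ge\alpha_{n+1}=0$. It equals $\sum_j(\alpha_j-\alpha_{j+1})\mathbf u_j$, with $\mathbf u_j\in\{0,\pm1\}^n$ and $\|\mathbf u_j\|\le\sqrt j$. Moreover,

$$\sum_j(\alpha_j-\alpha_{j+1})\sqrt j=\sum_j\alpha_j(\sqrt j-\sqrt{j-1})\le\sqrt{1+\ln n}.$$

Hence $\|\gamma\nabla^2g\|=O(\gamma\sqrt d\ln^{3/2}n)=O(\ln^{-7/2}n)$. $\square$

Since $f$ and $\nabla f$ vanish at the origin, (c) implies that $0\le f\le n$ and $\|\nabla f\|\le2\sqrt n$ on $X$.

### 3.2 Approximation by Squares

The second ingredient shows that a bounded semidefinite factor, after a little noise, is exponentially close to a sum of squares of low degree.

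For complex $\tau$, let $T_\tau$ multiply each $\chi_U$ by $\tau^{|U|}$. For $\tau\in[0,1]$, $T_\tau u(\mathbf b)$ is the average of $u(\mathbf b\circ\mathbf z)$ over independent signs $z_j$ of mean $\tau$. The next lemma uses complex hypercontractivity (Weissler, 1979) and a conformal map, as in Eskenazis and Ivanisvili (2020).

**Lemma 3.2.** *Let $\tau=\rho^{1/m}$ and $u:Q\to[-1,1]$. There is a real polynomial $P$ of degree at most $D$ with $\|T_\tau u-P\|_4\le4^{-m}$.*

*Proof.* For complex $\alpha,\alpha',\omega$ and a random sign $x$,

$$\mathbb E|\alpha+\omega\alpha'x|^4=|\alpha|^4+|\omega|^4|\alpha'|^4+4|\omega|^2|\alpha\alpha'|^2+2\operatorname{Re}\big(\omega^2(\bar\alpha\alpha')^2\big).$$

If $|1-\omega^2|\le2(1-|\omega|^2)$, this is at most its value at $\omega=1$. Applying this one coordinate at a time shows that $T_\omega$ is then a contraction on $L^4(Q)$.

For $\omega=\tanh v$, we have $(1-|\omega|^2)/|1-\omega^2|=\cos(2\operatorname{Im}v)$, so the condition holds when $|\operatorname{Im}v|\le\pi/6$. It therefore holds for $\omega=\varphi(\zeta):=\tanh(\frac23\operatorname{artanh}\zeta)$ whenever $|\zeta|<1$.

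Expand $T_{\varphi(\zeta)}u=\sum_i\zeta^iu_i$. Since $\varphi$ has real coefficients and $\varphi(0)=0$, each $u_i$ is real and has degree at most $i$. Cauchy's estimate gives $\|u_i\|_4\le1$.

Take $\zeta\in(0,1)$ with $\varphi(\zeta)=\tau$. As $1-\tau\ge2\eta/m$,

$$1-\zeta\ge\frac{1-\zeta}{1+\zeta}=\Big(\frac{1-\tau}{1+\tau}\Big)^{3/2}\ge\lambda .$$

Truncating the series after $i=D$ leaves an error of at most $e^{-\lambda D}/\lambda\le4^{-m}$. $\square$

**Lemma 3.3.** *Let $B$ map $Q$ to symmetric matrices of order $R$, with $0\preceq B\preceq I$. There is a matrix polynomial $\Sigma$ such that:*

- *for every vector $\mathbf v$, $\mathbf v^T\Sigma\mathbf v$ is a sum of squares of polynomials of degree at most $D$;*
- *each entry of $T_\rho B-\Sigma$ has $L^2$ norm at most $5R\,4^{-m}$.*

*Proof.* With $\tau=\rho^{1/m}$, define

$$B_0=B,\qquad F_j=T_\tau B_j,\qquad B_{j+1}=4(F_j-F_j^2).$$

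By induction, $0\preceq F_j,B_j\preceq I$. Iterating $T_\tau B_j=F_j^2+\frac14B_{j+1}$ gives

$$T_\rho B=\sum_{j=0}^{m-1}4^{-j}\,T_\tau^{m-1-j}(F_j^2)+4^{-m}B_m. \tag{3}$$

Lemma 3.2, applied entrywise, gives symmetric matrix polynomials $P_j$ of degree at most $D$ whose entries are within $4^{-m}$ of those of $F_j$ in $L^4$. By Hölder's inequality, the entries of $F_j^2-P_j^2$ have $L^2$ norm at most $3R\,4^{-m}$.

Let $\Sigma$ be the sum over $j$ in (3) with $P_j^2$ in place of $F_j^2$. The error is at most $(\frac43\cdot3R+1)4^{-m}\le5R\,4^{-m}$. Finally, $\mathbf v^T\Sigma(\mathbf b)\mathbf v$ is a nonnegative combination of the functions $\|P_j(\mathbf b\circ\mathbf z)\mathbf v\|^2$, for fixed $\mathbf z\in Q$. $\square$

### 3.3 Pseudo-Coupling

The third ingredient starts from the positive weight

$$\mu(\mathbf a)=\prod_{e=1}^N(1+y_e(\mathbf a)),\qquad y_e=\beta\sigma_e\chi_{S_e},$$

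which favors vertices where $g$ is large. To each $\mathbf a$ we attach a functional that imitates flipping a fraction $\eta$ of its coordinates. Averaged against $\mu$, the flipped point will appear uniform to polynomials of low degree.

In this subsection, $\mathbf z$ has independent signs of mean $\rho$. Let $\nu$ be the law of five of them, and define $\theta$ on $\{-1,1\}^5$ by

$$\theta(\mathbf z)\nu(\mathbf z)=2^{-5}\sum_{|J|\le2}\rho^{|J|}\chi_J(\mathbf z).$$

Then $\mathbb E_\nu[\theta\chi_J]$ equals $\rho^{|J|}$ for $|J|\le2$, and vanishes for $|J|\ge3$. The complement of a set of size at most two has size at least three, which is where degree five is used. We obtain:

$$\theta-1\ \text{ and }\ \theta\,z_1z_2z_3z_4z_5\ \text{ have conditional mean zero given any two coordinates.} \tag{4}$$

Since $\nu\ge\eta^5$ and there are 16 sets $J$, we also have $|\theta|\le\eta^{-5}$ and, by Parseval's identity, $\mathbb E_\nu\theta^2\le\eta^{-5}$.

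Write $\theta_e$ for $\theta$ evaluated on the coordinates in $S_e$. Put $c_e=y_e/(1+y_e)$, so that $|c_e|\le\eta^5$. For $p$ of degree at most $k$, define

$$\mathcal L_{\mathbf a}(p)=\sum_{|H|\le r}\mathbb E_{\mathbf z}\Big[p(\mathbf a\circ\mathbf z)\prod_{e\in H}c_e(\mathbf a)(\theta_e-1)\Big].$$

We prove positivity by reduction to the parity argument of Grigoriev (2001) and Schoenebeck (2008). The use of pairwise independence, and the closure argument in Lemma 3.5, follow the literature on constraint satisfaction (see Kothari et al., 2017). For the rest of the section, fix sets $S_e$ satisfying (a) and (b).

**Lemma 3.4.** *For every $\mathbf a\in Q$ and every $p$ of degree at most $k/2$, $\mathcal L_{\mathbf a}(p^2)\ge0$.*

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent and uniform in $\mathbb F_2^\ell$, and set $z_j=-1$ exactly when $\xi_j=0$. The *weight* of a character of $(\mathbb F_2^\ell)^n$ is the number of blocks on which it depends.

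By (4), $\theta_e-1$ is a combination of characters of weight at least three, supported in $S_e$. There are at most $\eta^{-5}$ of these, so Cauchy–Schwarz bounds the sum of the absolute coefficients by $\eta^{-5}$. Thus $c_e(\mathbf a)(\theta_e-1)$ is the mean of a random function $\psi_e$ that is either zero or such a character with a sign. Choose the $\psi_e$ independently. Then $\mathcal L_{\mathbf a}$ is an average of functionals

$$\Lambda(u)=\sum_{|H|\le r}\mathbb E_\xi[u\,\psi_H],\qquad \psi_H=\prod_{e\in H}\psi_e,$$

applied to $u=p(\mathbf a\circ\mathbf z)^2$. Fix the $\psi_e$, and discard the indices with $\psi_e=0$.

Each $\psi_e$ ignores at most two variables of $S_e$. By (a), $\psi_H$ has weight greater than $|H|/2$ when $1\le|H|\le2r$. For characters $\pi,\pi'$ of weight at most $k/2$, write $\pi\sim\pi'$ if $\psi_H=\pm\pi\pi'$ for some $H$ with $|H|\le r$. The weight bound shows that $H$ is unique and that $|H|\le2k$. Since $\psi_H\psi_{H'}=\psi_{H\triangle H'}$ and $4k\le r$, this is an equivalence relation.

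Choose a representative $\pi_0$ of each class, and define signs by $\psi_H=\epsilon(\pi)\pi\pi_0$. Then $\Lambda(\pi\pi')$ equals $\epsilon(\pi)\epsilon(\pi')$ within a class and zero across classes. This matrix is positive semidefinite, and $p(\mathbf a\circ\mathbf z)$ involves only characters of weight at most $k/2$. $\square$

**Lemma 3.5.** *We have $\mathcal L_{\mathbf a}(1)=1$ and $\mathcal L_{\mathbf a}(\chi_{\{j\}})=\rho a_j$. Moreover, with probability $1-o(1)$ over the signs $\sigma_e$,*

$$\sum_{|U|\le k}\Big|\mathbb E_{\mathbf a}[\mu(\mathbf a)\mathcal L_{\mathbf a}(\chi_U)]-\mathbb E\chi_U\Big|\le n^{-2},\qquad \big|\mathbb E[\mu g]-\beta N\big|\le1. \tag{5}$$

*Proof.* Fix $U$ with $|U|\le k$. Call $H$ *tied* if $|H|\le r$ and each of its sets has at most two private variables outside $U$. By (4), only tied sets contribute to $\mathcal L_{\mathbf a}(\chi_U)$.

By (a), a nonempty tied set satisfies $5|H|/2<2|H|+|U|$, that is, $|H|<2|U|$. A singleton is not tied when $|U|=1$, so the first two assertions follow. Since $4k\le r$, a union of two tied sets is tied. There is therefore a largest tied set $H_U$, with $|H_U|\le2k$, and

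$$\mathcal L_{\mathbf a}(\chi_U)=\chi_U(\mathbf a)\,\mathbb E_{\mathbf z}\Big[\chi_U(\mathbf z)\prod_{e\in H_U}\big(1+c_e(\mathbf a)(\theta_e-1)\big)\Big].$$

Multiply by $\mu(\mathbf a)$, use $(1+y_e)(1+c_e(\theta_e-1))=1+y_e\theta_e$, expand, and average over $\mathbf a$. With $\sigma_H=\prod_{e\in H}\sigma_e$, this gives

$$\mathbb E_{\mathbf a}[\mu(\mathbf a)\mathcal L_{\mathbf a}(\chi_U)]=\sum_{H:\,\partial H=U}\beta^{|H|}\sigma_H\,\mathbb E_{\mathbf z}\Big[\chi_U(\mathbf z)\prod_{e\in H\cap H_U}\theta_e\Big]. \tag{6}$$

The term $H=\emptyset$ occurs only for $U=\emptyset$, and accounts for $\mathbb E\chi_U$.

Suppose that $1\le|H|\le r$ and $\partial H=U$. All private variables lie in $U$, so $H\subset H_U$. The expectation in (6) is then $\mathbb E_{\mathbf z}\prod_{e\in H}\theta_e\chi_{S_e}(\mathbf z)$. By (a), some set has at least three private variables. Averaging over them gives zero, by the second half of (4).

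In the remaining terms $|H|>r$. Their expectations over $\mathbf z$ do not depend on the signs, and are at most $\eta^{-10k}$ in absolute value. The $\sigma_H$ are orthonormal. By Cauchy–Schwarz, the first sum in (5) therefore has mean at most $\big((n+1)^k\eta^{-20k}\,\Xi\big)^{1/2}$. This is $e^{-\Omega(r)}$ by (b) and (2).

Similarly, $\mathbb E[\mu\chi_{S_e}]=\sum_{\partial H=S_e}\beta^{|H|}\sigma_H$. Applying (a) to $H\triangle\{e\}$ shows that the only term with $|H|\le r$ is $\beta\sigma_e$. So $|\mathbb E[\mu g]-\beta N|$ has mean at most $N\sqrt\Xi$. Markov's inequality gives (5). $\square$

## 4 The Lower Bound

### 4.1 Proof of Theorem 2.1

Fix sets and signs for which (a), (b), (c) and (5) hold. Part 1 of the theorem is (c). Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $2D=k/2$. For a real function $G$ on $Q\times Q$, define

$$W(G)=\mathbb E_{\mathbf a}\Big[\mu(\mathbf a)\,\mathcal L_{\mathbf a}\big(\Pi T_\rho\,G(\mathbf a,\cdot)\big)\Big].$$

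**Lemma 4.1.** *If $|u|,|v|\le1$ on $Q$, then $|W(u(\mathbf a)v(\mathbf b))|\le2$. If $A,B$ are matrix functions of order $R$ with $0\preceq A,B\preceq I$, then*

$$W(\langle A(\mathbf a),B(\mathbf b)\rangle)\ge-10R^3\,4^{-m}.$$

*Proof.* Let $p$ have degree at most $k/2$. Lemma 3.4 gives $\mathcal L_{\mathbf a}(p)^2\le\mathcal L_{\mathbf a}(p^2)$. Every coefficient of $p^2$ is at most $\|p\|_2^2$ in absolute value. Hence (5) gives $\mathbb E\mu\le2$ and $\mathbb E[\mu\mathcal L_{\mathbf a}(p^2)]\le2\|p\|_2^2$. By Cauchy–Schwarz,

$$\big|\mathbb E[\mu(\mathbf a)u(\mathbf a)\mathcal L_{\mathbf a}(p)]\big|\le2\|p\|_2. \tag{7}$$

This proves the first claim. For the second, take $\Sigma$ from Lemma 3.3 and write $\Pi T_\rho B=\Sigma+\Pi(T_\rho B-\Sigma)$. For each $\mathbf a$, $\langle A(\mathbf a),\Sigma\rangle$ is a sum of squares, so its contribution is nonnegative. By (7), each of the $R^2$ entries of the remainder contributes at least $-10R\,4^{-m}$. $\square$

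**Lemma 4.2.** *If $\varepsilon\le\eta n$, the function $K$ in* (1) *satisfies $W(K)\le-\eta n$.*

*Proof.* On $X$ we have $\nabla^2f\succeq I/2$. For $\mathbf b\in Q$ and $\mathbf x\in X$, it follows that

$$\mathbf b^T\mathbf x-f(\mathbf x)\le n-f(\mathbf b)+\gamma\nabla g(\mathbf b)^T(\mathbf x-\mathbf b)-\tfrac14\|\mathbf x-\mathbf b\|^2\le\tfrac n2+\gamma g(\mathbf b)+\gamma^2\|\nabla g(\mathbf b)\|^2 .$$

The sets $S_e$ are distinct by (a), so $\mathbb Eg=0$ and $\mathbb E\|\nabla g\|^2=5N$. Hence $\mathbb Ef^*\le n/2+O(\eta^2n)$. Since $0\le f^*\le n$, Lemma 3.5 and (2) give

$$W(f^*(\mathbf b))\le\tfrac n2+O(\eta^2n),\qquad W(\mathbf a^T\mathbf b)=\rho^2n+o(1),$$

$$W(t_{\mathbf a}+\varepsilon)\le\mathbb E\big[\mu\,(\tfrac n2-\gamma g+2\varepsilon)\big]=\tfrac n2-8\eta n+2\varepsilon+o(1).$$

As $1-\rho^2\le4\eta$, we obtain $W(K)\le(4-8+2)\eta n+o(\eta n)\le-\eta n$. $\square$

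Now take a formulation as in part 2 of the theorem, and apply Lemma 2.2. After scaling, Lemma 4.1 gives

$$W(\langle A,B\rangle)\ge-4n\cdot10R'^4\,4^{-m}.$$

It remains to treat the $K_i$. Put $\kappa=3\cdot4^{-m/(s+2)}\le1$. The rows of $K_i/4n$ lie in the unit ball, for the maximum norm, of a space of dimension at most $s+1$. By a volume comparison, we can select at most $(3/\kappa)^{s+1}$ rows such that every row is within $\kappa$ of a selected one.

Replace each row by a nearest selected row. The resulting matrix is a sum of at most $(3/\kappa)^{s+1}$ products $u(\mathbf a)v(\mathbf b)$ with $0\le u,v\le1$. The rows of the error lie in the same space. That space has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. The error is therefore a sum of at most $s+1$ products with $|u|\le\kappa$ and $|v|\le1$. Both parts of Lemma 4.1 now give

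$$W(K_i/4n)\ge-10(3/\kappa)^{s+1}4^{-m}-2(s+1)\kappa\ge-22s\,4^{-m/(s+2)}.$$

Combining these bounds with (1) and Lemma 4.2,

$$\eta/4\le10(R+2n+1)^4\,4^{-m}+22qs\,4^{-m/(s+2)}.$$

Suppose that $R<\exp(n^{3/8})$ and $q<\exp(n^{3/8}/s)$. Since $m\ge n^{0.39}$ and $s\le n^{3/8}$, the right-hand side is at most $\exp(-n^{0.01})$ for large $n$. This contradicts $\eta\ge\ln^{-5}n$ and proves Theorem 2.1. $\square$

**Example 1 (continued).** The hard function is only a polylogarithmic factor away from easy ones. Replace $\gamma$ by $\gamma'=1/(120d)$. Each function $\frac1{60d}\sum_{j\in S_e}x_j^2-\gamma'\sigma_e\chi_{S_e}$ is then convex on $X$. By (c), $\frac12\|\mathbf x\|^2-\gamma'g$ is the sum of these functions and of nonnegative multiples of the $x_j^2$. It thus has an exact formulation with $N+n$ convex constraints of width 6.

### 4.2 Smaller Degrees

With $\delta=\ln^{-3}n$, the next result shows that Theorem 2.1 is false in degree four or less.

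**Proposition 4.3.** *Let $f$ be a polynomial of degree at most four with $\|\nabla^2f-I\|\le\delta\le1$ on $X$. Then $f$ has a formulation with error $\delta^2n$, order $4n+6$ and $q=0$.*

*Proof.* Write $f=\frac12\|\mathbf x\|^2+h$. After subtracting a linear function, $\nabla h(\mathbf 0)=\mathbf 0$, so $\|\nabla h\|^2\le\delta^2n$ on $X$. Every quadratic $\phi$ satisfies

$$\int_0^1(1-u)\phi(u)\,du=\tfrac12\int_0^1\phi(u)\,du+\tfrac1{12}(\phi(0)-\phi(1)).$$

Take $\mathbf a,\mathbf b\in X$ and $\mathbf v=\mathbf a-\mathbf b$. Apply this identity to $\phi(u)=\mathbf v^T\nabla^2h(\mathbf b+u\mathbf v)\mathbf v$ in Taylor's formula, and complete squares:

$$\begin{aligned}f(\mathbf a)-f(\mathbf b)-\nabla f(\mathbf b)^T\mathbf v+\delta^2n={}&\tfrac1{12}\mathbf v^T(I+\nabla^2h(\mathbf b))\mathbf v+\tfrac1{12}\mathbf v^T(2I-\nabla^2h(\mathbf a))\mathbf v\\&+\tfrac14\|\mathbf v+\nabla h(\mathbf a)-\nabla h(\mathbf b)\|^2+\tfrac14\|\nabla h(\mathbf a)+\nabla h(\mathbf b)\|^2\\&+\tfrac12(\delta^2n-\|\nabla h(\mathbf a)\|^2)+\tfrac12(\delta^2n-\|\nabla h(\mathbf b)\|^2).\end{aligned}$$

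Each of the first four terms is a nonnegative quadratic polynomial in an $n$-vector determined by one point, with coefficients determined by the other. The right-hand side therefore equals $\langle A(\mathbf a),B(\mathbf b)\rangle$ for positive semidefinite matrices of order $4(n+1)+2$. Consider the system

$$Y\succeq0,\qquad t-f(\mathbf b)-\nabla f(\mathbf b)^T(\mathbf x-\mathbf b)+\delta^2n=\langle Y,B(\mathbf b)\rangle\quad\forall\,\mathbf b\in X.$$

Finitely many of these linear equations imply the others. The point $(\mathbf a,f(\mathbf a),A(\mathbf a))$ is a solution. Taking $\mathbf b=\mathbf x$ shows that every solution with $\mathbf x\in X$ has $t\ge f(\mathbf x)-\delta^2n$. $\square$

## 5 Extension to integer variables

A mixed-integer formulation only has to be correct at integer points, and its continuous relaxation need not contain that of the MINLP. This freedom does not help once the variables have a moderate range. For a positive integer $J$, let

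$$Z_J=\{(\mathbf x,t):\ \mathbf x\in X,\ J\mathbf x\in\mathbb Z^n,\ f(\mathbf x)\le t\}.$$

For the sum of squares, the chord construction of Hijazi et al. describes this set exactly with $2Jn+1$ linear inequalities, in addition to the bounds.

**Corollary 5.1.** *Let $f$ be as in Theorem 2.1 and let $J\ge10\ln^5n$. Suppose that a system* (EF) *of width $s\le n^{3/8}$, together with $\mathbf x\in X$ and $J\mathbf x\in\mathbb Z^n$, projects onto $Z_J$. Then $R\ge\exp(n^{3/8})$ or $q\ge\exp(n^{3/8}/s)$.*

*Proof.* Let $P$ be the projection of (EF) on $(\mathbf x,t)$, without integrality. It is convex and contains $Z_J$. Any $\mathbf x\in X$ is a convex combination of the corners of its grid cell, and $\|\nabla f\|\le2\sqrt n$. So $P$ contains a point $(\mathbf x,t)$ with $t\le f(\mathbf x)+2n/J$.

Conversely, let $(\mathbf x,t)\in P$ with $\mathbf x\in X$. The set $P$ contains $X\times\{n\}$. The cube $(1-1/J)\mathbf x+X/J\subset X$ contains a grid point $\mathbf x'$, and $\|\mathbf x'-\mathbf x\|\le2\sqrt n/J$. By convexity, $(\mathbf x',(1-1/J)t+n/J)$ lies in $P$, hence in $Z_J$. Therefore

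$$(1-1/J)t+n/J\ge f(\mathbf x')\ge f(\mathbf x)-4n/J.$$

Since $f\ge0$ and $J\ge2$, this gives $t\ge f(\mathbf x)-10n/J$. The error is at most $n\ln^{-5}n$, and Theorem 2.1 applies. $\square$

## 6 Conclusion

We have shown that sparsity, fixed degree and a condition number close to one do not guarantee a small separable, perspective or semidefinite formulation. The compact approximations of the sum of squares can be lost through a vanishing perturbation of its Hessian.

The result is asymptotic, and the polynomial is random and is shown to be convex only on the box. The theorem bounds the size of a formulation that serves all linear objectives, and does not bound the time needed to solve one given instance. Three questions remain open: whether the exponent $3/8$ can be raised to 1, whether nearly spherical cubics or quartics already defeat separable formulations, and whether the example can be made explicit.
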